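# A SHORT PROOF OF THE ORACLE INEQUALITY FOR MODEL SELECTION IN β-MIXING REGRESSION

Claude

*Autonomous unpublished manuscript*

Baraud, Comte and Viennet (2001a) bounded the risk of a penalized least-squares estimator for β-mixing data whose errors have only finitely many moments. We give a short proof of their theorem, with the same penalty, leading constant, moment condition and range of dimensions. The only result quoted in the proof is the classical moment inequality for sums of independent real random variables. The argument also covers dependent errors and unbounded regression functions. Two points in the printed statement need correction, and we show by examples that neither correction can be avoided.

*AMS subject classifications.* Primary 62G08; secondary 62J02, 60E15.

*Key words and phrases.* Model selection, least-squares estimator, autoregression, mixing processes, decoupling.

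## 1. Introduction

Let $(Y_i,X_i)$, $1\le i\le n$, be possibly dependent observations satisfying

$$Y_i=f(X_i)+\varepsilon_i, \tag{1.1}$$

where $f:\mathbb R^k\to\mathbb R$ is unknown and the errors are centered. Autoregression is the case $X_i=(Y_{i-1},\dots,Y_{i-k})$. Given a collection of linear spaces, one fits $f$ by least squares in each of them and chooses among the fits by a criterion of the type introduced by Mallows (1973). The main theorem of Baraud, Comte and Viennet (2001a), hereafter BCV, says that for β-mixing data this choice achieves the best balance between bias and variance, up to an explicit factor and a remainder.

The difficulty is to show that the projection of the noise onto a space of dimension $d$ rarely has squared length much above $d$ times the variance. BCV treat this as a problem about the supremum of an empirical process. They construct independent blocks by Berbee's coupling and apply a moment inequality of Baraud (2000), which is derived from Talagrand's concentration inequality. They then bound the resulting variance term by symmetrization, truncation and the contraction principle.

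We know of no other proof in this generality. Baraud, Comte and Viennet (2001b) assume sub-Gaussian errors, and Caron, Dedecker and Michel (2021, 2026) assume Gaussian errors. Ziemann, Tu, Pappas and Matni (2023) study a single linear model under moment conditions. They use an inequality of Einmahl and Li (2008), which again rests on Talagrand's.

Our starting point is that the supremum is the Euclidean norm of a sum of vectors, so that its square can be expanded. For independent vectors, the diagonal terms form a sum of independent real variables. The off-diagonal part is an average of inner products of two independent sums. Conditionally on one of the two, such a product is again a sum of independent real variables. Scalar moment bounds then give exactly the powers of $d$ and $n$ found by BCV, and no empirical process theory is needed.

The rest of the proof also shortens. An explicit likelihood-ratio event replaces the coupling. Moreover, the function $f$ is eliminated at the outset by an inequality valid for every sample, so the estimator needs no separate analysis on the exceptional event.

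Several devices are borrowed, although all are proved below. The algebra of Claim 1 and the use of long and short blocks follow BCV. The total variation bound in Claim 2 is classical; see Yu (1994). Decoupling by a random partition goes back to Bourgain and Tzafriri (1987), and we use it as in the proof of the Hanson–Wright inequality by Rudelson and Vershynin (2013). Lemma 1 is a matrix Chernoff bound in the manner of Ahlswede and Winter (2002) and Tropp (2012). Such bounds were applied to least squares by Cohen, Davenport and Leviatan (2013) and, under β-mixing, by Chen and Christensen (2015). For the splitting of a mixing sample into widely spaced subsamples, see for instance Barrera and Gobet (2021).

Section 2 lists the assumptions and Section 3 states the theorem. Section 4 deduces it from two propositions, which are proved in Sections 5 and 6. Section 7, which the proof does not use, contains the two examples.

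## 2. The estimator and the assumptions

Let $n\ge2$. The target is $g=f\mathbf 1_A$, where $A\subset\mathbb R^k$. Let $\mathcal S_n\subset(\mathbb L^2(A,dx),\|\cdot\|)$ be a space of dimension $D_n$ whose elements vanish outside $A$. Let $\{S_m\}_{m\in\mathcal M_n}$ be a finite family of subspaces of $\mathcal S_n$, with dimensions $D_m$.

We identify a function $t$ with the vector $(t(X_i))_{i\le n}$ and equip $\mathbb R^n$ with $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$ and the associated norm $\|\cdot\|_n$. Let $\hat f_m$ minimize $\|Y-t\|_n^2$ over $t\in S_m$. The estimator is $\tilde f=\hat f_{\hat m}$, where $\hat m$ minimizes

$$\|Y-\hat f_m\|_n^2+\operatorname{pen}(m).$$

The total variation distance between two laws is $\sup_E|P(E)-Q(E)|$. The mixing coefficient $\beta_q$ is the supremum over $j$ of this distance between the joint law of $(X_i,\varepsilon_i)_{i\le j}$ and $(X_i,\varepsilon_i)_{i\ge j+q}$ and the product of their laws. The pairs $(X_i,Y_i)$ have the same coefficients. We assume the following.

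$(\mathbf H_X)$ The $X_i$ have a common law $\mu$, with a Lebesgue density that is at least $h_0>0$ on $A$.

$(\mathbf H_\varepsilon)$ The $\varepsilon_i$ are centered and identically distributed, and each $\varepsilon_i$ is independent of $X_i$. For some $\vartheta>0$, every interval $I\subset\{1,\dots,n\}$ and every $t\in\mathcal S_n$,

$$\mathbb E\Big(\sum_{i\in I}\varepsilon_it(X_i)\Big)^2\le\vartheta\,|I|\,\|t\|_\mu^2, \tag{2.1}$$

where $\|\cdot\|_\mu$ is the norm of $\mathbb L^2(\mu)$.

$(\mathbf H_S)$ There are constants $\Phi_0$ and $\Phi\ge1$ such that

$$\|t\|_\infty\le\Phi_0\sqrt{\dim(S_m+S_{m'})}\,\|t\|\ \text{ on every }S_m+S_{m'},\qquad \|t\|_\infty\le\Phi\sqrt{D_n}\,\|t\|\ \text{ on }\mathcal S_n .$$

$(\mathbf H_\Psi)$ There are $K,M,B>0$, $b\in(0,1/4)$ and an increasing function $\Psi$, with $\ln u\vee1\le\Psi(u)\le Ku^b$ for $u\ge1$, such that

$$D_n\le\frac n{\Psi(n)\ln n},\qquad\beta_q\le M\,[\Psi^{-1}(Bq)]^{-3}\quad(q\ge1).$$

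**Comments.** Write $\sigma_p^p=\mathbb E|\varepsilon_1|^p$. If each $\varepsilon_i$ is independent of the past $\big((X_j)_{j\le i},(\varepsilon_j)_{j<i}\big)$, the terms in (2.1) are orthogonal and $\vartheta=\sigma_2^2$ works. This is the setting of Theorem 1 of BCV. A general $\vartheta$ is the setting of their Theorem 2, whose condition (5.30) is written for initial intervals and applied to all blocks.

BCV assume that $\mathcal S_n$ has an orthonormal basis $(\phi_\lambda)$ bounded by $\Phi_1\sqrt{D_n}$, each element of which overlaps at most $\Phi_1$ elements. Then $\sum_\lambda\phi_\lambda^2\le\Phi_1^3D_n$, so our condition on $\mathcal S_n$ holds with $\Phi^2=\Phi_1^3$ by the Cauchy–Schwarz inequality.

## 3. The main result

**Theorem 1.** *Let $1<\rho<x$, $0<\bar p\le1$ and $p>p_0=2(1+2\bar p)/(1-4b)$. Suppose that the assumptions of Section 2 hold, that $\sigma_p<\infty$ and $g\in\mathbb L^2(\mu)$, and that*

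$$B\ge\frac{32\,\Phi^2}{h_0(1-1/x)^2},\qquad\operatorname{pen}(m)\ge x^3\vartheta\frac{D_m}n\quad(m\in\mathcal M_n). \tag{3.1}$$

*Let $f_m$ be the $\mathbb L^2(\mu)$-projection of $g$ onto $S_m$. Then*

$$\Big(\mathbb E\|g-\tilde f\|_n^{2\bar p}\Big)^{1/\bar p}\le\Big(\frac{x+\rho}{x-\rho}\Big)^2\inf_{m\in\mathcal M_n}\Big[\|g-f_m\|_\mu^2+2\operatorname{pen}(m)\Big]+C\frac{R_n}n, \tag{3.2}$$

*where $C$ depends only on $p,\bar p,x,\rho,\Phi_0,h_0,M,K$, and*

$$R_n^{\bar p}=\vartheta^{\bar p}\bigg[\sum_{m\in\mathcal M_n}D_m^{\bar p-p/2}+\Big(\frac{\sigma_p}{\sqrt\vartheta}\Big)^p\frac{|\mathcal M_n|}{n^{(1/4-b)(p-p_0)}}\bigg]. \tag{3.3}$$

**Comments.**

1. With $h_1$ an upper bound for the design density, BCV define $B$ by their (7.36) and the first equality in their (7.46):
$$B=\frac{640\,\Phi_1^4h_1}{h_0^2(1-1/\rho)^2\,((x-1)^2\wedge1)}.$$
This value satisfies (3.1), because $\Phi_1\ge1$, $h_1\ge h_0$ and $\rho<x$.

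2. Take $\vartheta=\sigma_2^2$. The remainder in Theorem 1 of BCV is given by
$$\bar R_n^{\bar p}=\sigma_p^{2\bar p}\bigg[\sum_{m}D_m^{\bar p-p/2}+\frac{|\mathcal M_n|}{n^{(1/4-b)(p-p_0)}}\bigg]+\|g\|_\infty^{2\bar p}.$$
Since $R_n^{\bar p}\le(\sigma_p/\sigma_2)^{p-2\bar p}\bar R_n^{\bar p}$, their inequality (4.26) follows from (3.2), with a constant that also depends on $\sigma_p/\sigma_2$. Their Theorem 2 follows in the same way.

3. The two corrections are as follows. First, BCV literally ask only that the i.i.d. errors satisfy "$\varepsilon_i$ is independent of $(X_j)_{j\le i}$". Their (8.53) uses (2.1) with $\vartheta=\sigma_2^2$, which this does not imply unless the past errors are included. Second, their list of the parameters of $C$ omits $\sigma_p/\sigma_2$. Their proof produces the same factor $(\sigma_p/\sigma_2)^{p-2\bar p}$ as ours, but drops it in the last display of their Section 8. Section 7 below shows that the theorem is false if either correction is omitted.

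## 4. Proof of Theorem 1

Dividing the $Y_i$ by $\sqrt\vartheta$ and the penalty by $\vartheta$, we may take $\vartheta=1$. We may also assume that every $D_m\ge1$, since otherwise $R_n=\infty$. The sign $\lesssim$ denotes inequality up to a factor depending only on $p,\bar p,x,\Phi_0,h_0,M,K$. Put

$$q=\lceil\Psi(n)/B\rceil,\qquad r=\sigma_p^p\,n^{bp-(p-2)/4}.$$

By $(\mathbf H_\Psi)$, the bound $B\ge1/h_0$ and the definition of $p_0$,

$$q\lesssim n^b,\qquad\beta_q\le Mn^{-3},\qquad R_n^{\bar p}=\sum_{m'}D_{m'}^{\bar p-p/2}+n^{\bar p}|\mathcal M_n|\,r. \tag{4.1}$$

Fix an index $m$ attaining the infimum in (3.2), and call that infimum $\Delta$. For $m'\in\mathcal M_n$ let $S(m')=S_m+S_{m'}$. Its dimension $d_{m'}$ satisfies $D_{m'}\le d_{m'}\le(D_m+D_{m'})\wedge n$. Let $\Pi_{m'}$ be the orthogonal projector of $\mathbb R^n$ onto the image of $S(m')$, and set

$$W=\max_{m'}\Big(\|\Pi_{m'}\varepsilon\|_n^2-x^2\frac{d_{m'}}n\Big)_+ .$$

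**Claim 1.** *With $c=(x+1)/(x-1)$, every sample satisfies*

$$\|g-\tilde f\|_n^2\le c^2\big[\|g-f_m\|_n^2+2\operatorname{pen}(m)\big]+cxW.$$

*Proof.* Let $u=\|g-\tilde f\|_n$ and $v=\|g-f_m\|_n$. For $t$ vanishing outside $A$, the contrast $\|Y-t\|_n^2$ equals $\|g-t\|_n^2-2\langle\varepsilon,t\rangle_n$ plus a term free of $t$. Hence

$$\begin{aligned}u^2-v^2&\le2\langle\Pi_{\hat m}\varepsilon,\tilde f-f_m\rangle_n+\operatorname{pen}(m)-\operatorname{pen}(\hat m)\\&\le(u+v)^2/x+x\|\Pi_{\hat m}\varepsilon\|_n^2+\operatorname{pen}(m)-\operatorname{pen}(\hat m)\\&\le(u+v)^2/x+xW+2\operatorname{pen}(m),\end{aligned}$$

where the last line uses $x^3d_{\hat m}/n\le\operatorname{pen}(m)+\operatorname{pen}(\hat m)$. Inserting $(u+v)^2\le(1+1/c)u^2+(1+c)v^2$ gives $u^2/c\le cv^2+xW+2\operatorname{pen}(m)$. Since $c>1$, the claim follows. □

Mixing enters only through the next claim.

**Claim 2.** *Let $I_1,\dots,I_N$ be intervals of indices with $\min I_{j+1}-\max I_j\ge q$. Let $\mathbb E^*$ denote expectation when the blocks $(X_i,\varepsilon_i)_{i\in I_j}$ keep their laws but are independent. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le2N\beta_q$ such that*

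$$\mathbb E[F\mathbf 1_\Omega]\le2\,\mathbb E^*F$$

*for every nonnegative measurable function $F$ of these blocks.*

*Proof.* Let $P$ be the joint law of the blocks and $P^*$ the product of their laws. Detaching the blocks one at a time, starting from the last, shows that $P$ and $P^*$ are within $N\beta_q$ in total variation. Let $\pi,\pi^*$ be their densities with respect to $P+P^*$, and take $\Omega=\{\pi\le2\pi^*\}$. The inequality for $F$ is immediate. On $\Omega^c$ we have $\pi\le2(\pi-\pi^*)$, and integration gives $\mathbb P(\Omega^c)\le2N\beta_q$. □

Set $Z_{m'}=\sup\{\langle\varepsilon,t\rangle_n:\ t\in S(m'),\ \|t\|_\mu\le1\}$.

**Proposition 1.** *There is an event $\Omega_1$ with $\mathbb P(\Omega_1^c)\lesssim n^{-2}$ such that, for every $m'$,*

$$\mathbb E\Big[\big(nZ_{m'}^2/d_{m'}-x\big)_+^{\bar p}\mathbf 1_{\Omega_1}\Big]\lesssim d_{m'}^{-p/2}+r.$$

**Proposition 2.** *Let $\Omega_2$ be the event that $\|t\|_\mu^2\le x\|t\|_n^2$ for all $t\in\bigcup_{m'}S(m')$. Then $\mathbb P(\Omega_2^c)\lesssim n^{-2}+|\mathcal M_n|n^{-p}$.*

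**Claim 3.** $\mathbb EW^{\bar p}\lesssim n^{-\bar p}(1+R_n^{\bar p})$.

*Proof.* On $\Omega_2$ we have $\|\Pi_{m'}\varepsilon\|_n^2\le xZ_{m'}^2$. Bounding the maximum by a sum, Proposition 1 and (4.1) give

$$\mathbb E\big[W^{\bar p}\mathbf 1_{\Omega_1\cap\Omega_2}\big]\lesssim\sum_{m'}(d_{m'}/n)^{\bar p}\big(d_{m'}^{-p/2}+r\big)\le n^{-\bar p}R_n^{\bar p}.$$

Elsewhere use $W^{\bar p}\le\|\varepsilon\|_n^{2\bar p}\le n^{\bar p}+n^{\bar p-p/2}\|\varepsilon\|_n^p$. Since $\mathbb E\|\varepsilon\|_n^p\le\sigma_p^p$, the remaining contribution is

$$\lesssim n^{\bar p-2}+|\mathcal M_n|n^{\bar p-p}+\sigma_p^pn^{\bar p-p/2}.$$

As $\bar p\le1$, $p>2$ and $D_{m'}\le n$, these terms are at most $n^{-\bar p}$, $n^{-\bar p}\sum_{m'}D_{m'}^{\bar p-p/2}$ and $r$ respectively. □

To conclude, raise the inequality of Claim 1 to the power $\bar p$ and take expectations. Subadditivity and Jensen's inequality give

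$$\mathbb E\|g-\tilde f\|_n^{2\bar p}\le(c^2\Delta)^{\bar p}+(cx)^{\bar p}\,\mathbb EW^{\bar p}.$$

Define $\eta>0$ by $c^2+2\eta=\big((x+\rho)/(x-\rho)\big)^2$. By Claim 3 and the convexity of $y\mapsto y^{1/\bar p}$, the left side of (3.2) is at most

$$(c^2+\eta)\Delta+C'(1+R_n)/n,$$

where $C'$ depends only on the parameters allowed for $C$. It remains to absorb $C'/n$. If $D_m\ge C'/\eta$, then $C'/n\le\eta\Delta$. Otherwise $R_n\ge(C'/\eta)^{1-p/(2\bar p)}$, so $C'/n$ is at most a constant times $R_n/n$. This proves (3.2). □

## 5. Proof of Proposition 1

Here is the one result we quote. If $\eta_1,\dots,\eta_N$ are independent centered real variables and $s\ge1$, then

$$\mathbb E\Big|\sum_j\eta_j\Big|^s\le C_s\bigg[\sum_j\mathbb E|\eta_j|^s+\mathbf 1_{s>2}\Big(\sum_j\mathbb E\eta_j^2\Big)^{s/2}\bigg]. \tag{5.1}$$

It is due to von Bahr and Esseen (1965) for $s\le2$ and to Rosenthal (1970) for $s>2$. The right side is at most $2C_sN^{(s+1)/2}\max_j\mathbb E|\eta_j|^s$.

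Choose an integer $\ell\ge1$ and a number $\alpha>0$, depending only on $x$, such that

$$(1+1/\ell)^2+4(1+\ell)\alpha=x. \tag{5.2}$$

Cut $\{1,\dots,n\}$ into consecutive intervals of lengths $\ell^2q,q,\ell^2q,q,\dots$, the last one possibly incomplete. The long intervals form a family $\mathcal I_1$ of total length $n_1\le n$. The short ones form a family $\mathcal I_2$ of total length $n_2\le n/\ell^2$. Apply Claim 2 to each family and let $\Omega_1$ be the intersection of the two events. It does not depend on $m'$, and $\mathbb P(\Omega_1^c)\le2n\beta_q\lesssim n^{-2}$.

Fix $m'$ and write $d=d_{m'}$. Let $\varphi=(\varphi_1,\dots,\varphi_d)^\top$ be an $\mathbb L^2(\mu)$-orthonormal basis of $S(m')$. For an interval $I$ and a family $\mathcal J$ of intervals, put

$$\xi_I=\sum_{i\in I}\varepsilon_i\varphi(X_i),\qquad T_{\mathcal J}=\sum_{I\in\mathcal J}\xi_I .$$

The $\xi_I$ are centered, and $nZ_{m'}=|T_{\mathcal I_1}+T_{\mathcal I_2}|$ in the Euclidean norm of $\mathbb R^d$.

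By $(\mathbf H_S)$ and $(\mathbf H_X)$, $|\varphi|^2\le\Phi_0^2d/h_0$ almost everywhere. Hence $\int|a^\top\varphi|^p\,d\mu\lesssim d^{p/2-1}$ for every unit vector $a$. Put $\kappa=\sigma_p^pn^{bp}$. Our intervals have length $\lesssim n^b$, so (2.1), Minkowski's inequality and the independence of $\varepsilon_i$ and $X_i$ give

$$\mathbb E(a^\top\xi_I)^2\le|I|,\qquad\mathbb E|a^\top\xi_I|^p\lesssim\kappa\,d^{p/2-1},\qquad\mathbb E|\xi_I|^p\lesssim\kappa\,d^{p/2}. \tag{5.3}$$

**Step 1.** *For $j=1,2$, the excess*

$$e_j=\Big(\frac{|T_{\mathcal I_j}|^2}{nd}-\frac{n_j}n-2\alpha\Big)_+$$

*satisfies $\mathbb E^*e_j^{\bar p}\lesssim d^{-p/2}+r$.*

*Proof.* All intervals below belong to $\mathcal I=\mathcal I_j$. Since $\mathbb E|\xi_I|^2\le d|I|$, expanding the square gives $e_j\le(U-\alpha)_++(V-\alpha)_+$, where

$$U=\frac1{nd}\sum_{I\ne J}\xi_I^\top\xi_J,\qquad V=\frac1{nd}\sum_I\big(|\xi_I|^2-\mathbb E|\xi_I|^2\big).$$

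For the diagonal part, (5.1) with $s=p/2$ and (5.3) give

$$\mathbb E^*|V|^{p/2}\lesssim(nd)^{-p/2}\,n^{(p+2)/4}\,\kappa\,d^{p/2}=r. \tag{5.4}$$

For the off-diagonal part, let $w$ be the supremum of $\mathbb E^*|a^\top T_{\mathcal J}|^p$ over unit vectors $a$ and subfamilies $\mathcal J\subset\mathcal I$. By (5.1) with $s=p$ and (5.3),

$$w\lesssim n^{p/2}+n\kappa\,d^{p/2-1}.$$

Jensen's inequality over the $d$ coordinates gives $\mathbb E^*|T_{\mathcal J}|^p\le d^{p/2}w$. The sums $T_{\mathcal J}$ and $T_{\mathcal I\setminus\mathcal J}$ are independent under $\mathbb E^*$, so conditioning on the first yields

$$\mathbb E^*\big|T_{\mathcal J}^\top T_{\mathcal I\setminus\mathcal J}\big|^p\le w\,\mathbb E^*|T_{\mathcal J}|^p\le d^{p/2}w^2 .$$

For $I\ne J$, exactly one quarter of the subfamilies contain $I$ and not $J$. Thus $ndU$ is the average of $4\,T_{\mathcal J}^\top T_{\mathcal I\setminus\mathcal J}$ over all $\mathcal J\subset\mathcal I$. By convexity,

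$$\big(\mathbb E^*|U|^p\big)^{1/2}\lesssim n^{-p/2}d^{-p/4}w\lesssim d^{-p/4}+\kappa\,n^{1-p/2}d^{p/4-1}\le d^{-p/4}+r, \tag{5.5}$$

where the last step uses $d^{p/4-1}\le n^{(p-2)/4}$.

Finally, $(y-\alpha)_+^{\bar p}\le\alpha^{\bar p-s}|y|^s$ whenever $s\ge\bar p$. For $V$, take $s=p/2$ and use (5.4). For $U$, take $s=p$ if $r\le1$ and $s=p/2$ if $r>1$. In both cases (5.5) gives $\mathbb E^*(U-\alpha)_+^{\bar p}\lesssim d^{-p/2}+r$. □

**Step 2.** We combine the two families through

$$|T_{\mathcal I_1}+T_{\mathcal I_2}|^2\le(1+1/\ell)|T_{\mathcal I_1}|^2+(1+\ell)|T_{\mathcal I_2}|^2 .$$

The bounds on $n_1$ and $n_2$ give $(1+1/\ell)n_1+(1+\ell)n_2\le(1+1/\ell)^2n$. Dividing the display by $nd$ and using (5.2), we obtain

$$nZ_{m'}^2/d\le x+(1+\ell)(e_1+e_2).$$

By Claim 2, $\mathbb E[e_j^{\bar p}\mathbf 1_{\Omega_1}]\le2\,\mathbb E^*e_j^{\bar p}$, and Step 1 completes the proof. □

## 6. Proof of Proposition 2

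Put $\delta=1-1/x$. We begin with an independent sample.

**Lemma 1.** *Let $S\subset\mathcal S_n$ have dimension $d$, and suppose that $\|t\|_\infty^2\le L\|t\|_\mu^2$ on $S$. If $X_1,\dots,X_N$ are independent with law $\mu$, then*

$$\mathbb P\Big(\exists\,t\in S:\ \frac1N\sum_{i\le N}t(X_i)^2<(1-\delta)\|t\|_\mu^2\Big)\le d\,e^{-N\delta^2/(2L)}.$$

*Proof.* For a symmetric matrix $G$ and a vector $v$, put $G_\tau=G+\tau vv^\top$ and $F(\tau)=\operatorname{tr}e^{-G_\tau}$. Differentiation gives

$$F'(\tau)=-v^\top e^{-G_\tau}v,\qquad F''(\tau)=\int_0^1\big(v^\top e^{-sG_\tau}v\big)\big(v^\top e^{-(1-s)G_\tau}v\big)\,ds\ge0 .$$

Hölder's inequality in an eigenbasis shows that $v^\top e^{-sG_\tau}v\le|v|^{2(1-s)}(v^\top e^{-G_\tau}v)^s$. Therefore $F''(\tau)\le-|v|^2F'(\tau)\le-|v|^2F'(0)$ for $\tau\ge0$, and Taylor's formula yields

$$\operatorname{tr}e^{-G-vv^\top}\le\operatorname{tr}e^{-G}-(1-|v|^2/2)\,v^\top e^{-G}v. \tag{6.1}$$

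Let $\varphi$ be an $\mathbb L^2(\mu)$-orthonormal basis of $S$. Set $\theta=\delta/L$ and $v_i=\sqrt\theta\,\varphi(X_i)$, so that $|v_i|^2\le\delta$ and $\mathbb Ev_iv_i^\top=\theta\,\mathrm{Id}$. Adding the independent terms one at a time and using (6.1), we get

$$\mathbb E\operatorname{tr}\exp\Big(-\sum_{i\le N}v_iv_i^\top\Big)\le d\,e^{-N\theta(1-\delta/2)}.$$

On the event in the lemma, $\sum_iv_iv_i^\top$ has an eigenvalue below $N\theta(1-\delta)$, so the trace exceeds $e^{-N\theta(1-\delta)}$. Markov's inequality gives the result. □

Now split $\{1,\dots,n\}$ into residue classes modulo $q$. There are at most $n$ nonempty classes, and each has at least $n/(2q)$ elements. Apply Claim 2 to each class, with singletons as intervals. The intersection $\Omega_0$ of the resulting events satisfies $\mathbb P(\Omega_0^c)\le2n\beta_q\lesssim n^{-2}$.

If $\|t\|_n^2<\|t\|_\mu^2/x$, then the average of $t^2$ over some class is also below $\|t\|_\mu^2/x$. So for $S$ and $L$ as in Lemma 1,

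$$\mathbb P\Big(\Omega_0\cap\big\{\exists\,t\in S:\ \|t\|_\mu^2>x\|t\|_n^2\big\}\Big)\le2n^2\exp\Big(-\frac{n\delta^2}{4qL}\Big). \tag{6.2}$$

If $q\ge2$, then $q\le2\Psi(n)/B$. Take $S=\mathcal S_n$ and $L=\Phi^2D_n/h_0$. By $(\mathbf H_\Psi)$ and (3.1),

$$\frac{n\delta^2}{4qL}\ge\frac{Bh_0\delta^2}{8\Phi^2}\ln n\ge4\ln n,$$

so the right side of (6.2) is at most $2n^{-2}$.

If $q=1$, apply (6.2) to each $S(m')$ with $L=\Phi_0^2n/(h_0\ln^2n)$, which is allowed because $d_{m'}\le n/\ln^2n$. Each bound is $2n^2\exp\big(-h_0\delta^2\ln^2n/(4\Phi_0^2)\big)\lesssim n^{-p}$. Summing over $m'$ finishes the proof. □

## 7. Necessity of the two corrections

In both examples $f=0$ and $\mu$ is uniform on $A=[-1,1]$. There are two models. The space $S_1$ is spanned by the sign function. The space $S_2=\mathcal S_n$ consists of the odd functions that are constant on each cell $((j-1)/D,j/D]$, $1\le j\le D$. We take

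$$x^3=2,\quad\operatorname{pen}(m)=2\sigma_2^2D_m/n,\quad\bar p=1,\quad p=7,\quad b=1/100,\quad\Psi(u)=\ln^2(e+u),$$

and fix $\rho\in(1,x)$. The conditions of BCV on the spaces hold with $\Phi_0=\Phi_1=1$. Read literally, their theorem would give, for large $n$,

$$n\,\mathbb E\|\tilde f\|_n^2\le C\sigma_7^2, \tag{7.1}$$

with $C$ independent of $n$, $D$ and the law of the errors.

**7.1. Independence from the design alone is not enough.** Let $(\zeta_i)$ be the stationary Markov chain that stays where it is with probability $1/2$ and otherwise takes a fresh value with law $\mu$. Let the $\varepsilon_i$ be i.i.d. uniform signs independent of this chain, and set $X_i=\varepsilon_i\zeta_i$.

The map $(\varepsilon,\zeta)\mapsto(-\varepsilon,-\zeta)$ preserves the joint law and fixes every $X_j$. Hence each $\varepsilon_i$ is independent of the entire design. Also $\beta_q\le2^{-q}$, so the mixing condition holds.

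For odd $t$, however, $\varepsilon_it(X_i)=t(\zeta_i)$, a sequence with autocovariances $2^{-|h|}\|t\|_\mu^2$. Fix $D$ and let $n\to\infty$. By the ergodic theorem and the central limit theorem for this chain, $n(\|\hat f_2\|_n^2-\|\hat f_1\|_n^2)$ converges in law to $3\chi^2_{D-1}$. The second model is selected whenever this statistic exceeds $2(D-1)$. Thus

$$\liminf_{n\to\infty}n\,\mathbb E\|\tilde f\|_n^2\ge2(D-1)\,\mathbb P\big(3\chi_{D-1}^2>2(D-1)\big).$$

The right side is unbounded in $D$ while $\sigma_7=1$, which contradicts (7.1).

**7.2. The constant must depend on $\sigma_p/\sigma_2$.** Let the design and the errors be two independent i.i.d. sequences. Let $\varepsilon_i$ take each of the values $\pm1$ with probability $1/(16n)$, and the value $0$ otherwise. Take $D=\lfloor n/\ln^4n\rfloor$.

With probability tending to $e^{-1/8}/8$, exactly one error $\varepsilon_i$ is nonzero and the cell containing $|X_i|$ contains $N\le2n/D$ of the points $|X_j|$. On this event,

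$$n\|\hat f_2\|_n^2=\frac1N\ge\frac D{2n},\qquad n\|\hat f_1\|_n^2=\frac1n,\qquad n\big(\operatorname{pen}(2)-\operatorname{pen}(1)\big)=\frac{D-1}{4n}.$$

The second model is then selected as soon as $D>3$. Hence $n\,\mathbb E\|\tilde f\|_n^2$ is at least of order $\ln^{-4}n$, whereas $\sigma_7^2=(8n)^{-2/7}$. This again contradicts (7.1).
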